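# Bandwidth and Boundary Density without a Sampling Model: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandlimited interpolation of graph signals has been justified by a limit theorem: for independent samples from a smooth density, bandwidth estimates of a class indicator tend to the largest density on the class boundary. We ask what remains of this link for an arbitrary finite data set. We measure boundary density by the largest kernel density estimate that a data point receives from the opposite class. On every weighted graph with $n$ nodes, this quantity is at most $\ln n$ times the bandwidth. Our main result is that the logarithm is necessary, even for Gaussian similarity graphs in the plane with linearly separated classes. We also determine, up to absolute constants, the worst-case ratio for the bandwidth estimate of every order.

**Index terms:** graph signal processing, semi-supervised learning, bandwidth, low density separation, Bernstein inequalities

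## 1. Introduction

Graph-based classifiers look for a labeling that is smooth on a similarity graph. In bandlimited interpolation of graph signals (BIG), a labeling is smooth when its indicator is a combination of Laplacian eigenvectors with small eigenvalues. The labeling is recovered exactly when its bandwidth lies below the cutoff frequency of the labeled set [3].

Such criteria are commonly interpreted through large-sample limits. A rescaled graph cut, for instance, tends to a density-weighted area of the boundary [4]. Anis, El Gamal, Avestimehr and Ortega [1, 2] carried out this program for BIG. They identified the limit of finite-order bandwidth estimates as the supremum of the density over the boundary, and concluded that BIG performs low density separation.

That conclusion concerns independent samples, a fixed smooth density and a fixed smooth boundary. The sampling theorem behind BIG needs none of these assumptions, which raises two questions. Does a small bandwidth force a low-density boundary on *every* data set? If so, how large must the order of a bandwidth estimate be to certify this?

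We answer both. The bandwidth controls the boundary density within a factor $\ln n$, and this factor is optimal up to a constant. An estimate of order $m\le \ln n$ controls it within a factor of exact order $m\,n^{1/m}$. The upper bounds follow from a short heat-semigroup argument. Most of the work goes into the lower bound, which needs a signal that is exactly bandlimited and exactly $\{0,1\}$-valued on a planar data set.

## 2. Graph-based learning

**Data model:** The data are arbitrary points $X_1,\dots,X_n\in\mathbb R^d$, with repetitions allowed. A class is a set $S$ of nodes, with indicator $\mathbf 1_S\in\{0,1\}^n$.

**Learning task:** The values of $\mathbf 1_S$ are known on a subset $X_L$ and must be predicted elsewhere. Signals whose bandwidth is below the cutoff frequency $\omega_L$ are determined by their values on $X_L$ [3].

**Graph model:** A weighted graph is a symmetric matrix $W$ with entries $w_{ij}\ge0$ and zero diagonal. Its Laplacian is $L=\frac1n(D-W)$, where $D$ is diagonal and $D_{ii}=\sum_jw_{ij}$. The graph is *Gaussian* if
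$$w_{ij}=(2\pi\sigma^2)^{-d/2}\exp\big(-\|X_i-X_j\|^2/2\sigma^2\big),\qquad i\ne j.$$
The bandwidth $\omega(f)$ is the largest eigenvalue of $L$ whose eigenspace is not orthogonal to $f$. The estimates
$$\omega_m(f)=\big(f^TL^mf/f^Tf\big)^{1/m},\qquad m=1,2,\dots,$$
increase to $\omega(f)$, which we also write as $\omega_\infty(f)$.

**Boundary density:** Put
$$\rho_i=\frac1n\sum_{j:\,\mathbf 1_S(j)\ne\mathbf 1_S(i)}w_{ij}=\big|(L\mathbf 1_S)_i\big|,\qquad \rho(S)=\max_i\rho_i .$$
On a Gaussian graph, $\rho_i$ is the contribution of the opposite class to the kernel density estimate at $X_i$. For samples from a smooth density $p$ and small $\sigma$, its mean is close to $p(X_i)/2$ on a smooth boundary and decays away from the boundary. Thus $\rho(S)$ is the empirical counterpart of $\frac12\sup_{\partial S}p$. It is also the objective of the min–max cut problem [5].

We always assume $\rho(S)>0$. The ratios $\rho(S)/\omega_m(\mathbf 1_S)$ do not change when all weights are multiplied by a constant.

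### 2.1. Bandwidth under a sampling model

The theorem of [1] states that $\omega_m(\mathbf 1_S)\to\sup_{\partial S}p$ in probability, under rate conditions that force $m=o(\ln n)$. The journal version [2] also treats overlapping classes, and conjectures the same limit for the bandwidth itself. Neither result bounds the boundary density of a given finite data set.

### 2.2. Boolean functions

On the hypercube, $\omega$ and $\rho$ are, up to scaling, the degree and the sensitivity of a Boolean function. Nisan and Szegedy [6] proved that the sensitivity is $O(\text{degree}^2)$. Since it is also at most the dimension $\log_2n$, the ratio $\rho/\omega$ is $O(\sqrt{\ln n})$ on the hypercube. Extensions to bounded functions, through the heat semigroup, are given in [7, 8]. Comparisons between moments of sensitivity and of degree, of the kind that appears below as the intermediate step (3), were proposed in [9].

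### 2.3. Bernstein and Landau inequalities

Bounding $\rho$ by $\omega$ is a Bernstein inequality in the supremum norm. On manifolds, such inequalities hold with no logarithmic loss under volume doubling and heat kernel assumptions [10].

For general contraction semigroups one has the Landau–Kolmogorov inequalities [11]. The order $O(\ln n)$ in Theorem 1(a) can also be deduced from them, and we do not claim that principle as new. Their sharpness comes from real-valued functions under translation on a half-line, so it does not settle the question for indicators on finite undirected graphs. We know of no earlier lower bound of order $\ln n$ in that setting.

## 3. Main result

**Theorem 1.** *For every weighted graph on $n$ nodes and every class $S$:*

* *(a) $\rho(S)\le\omega(\mathbf 1_S)\ln n$.*
* *(b) For each $t\ge0$, at most $e^{-t}\min(|S|,|S^c|)$ nodes satisfy $\rho_i\ge(1+t)\,\omega(\mathbf 1_S)$.*
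* *(c) For each integer $m\ge1$, $\rho(S)\le(m!\,|S|)^{1/m}\,\omega_m(\mathbf 1_S)$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and $\sigma>0$, there is a data set of at most $n$ points in $\mathbb R^2$, symmetric about the horizontal axis and disjoint from it, whose upper half $S$ satisfies*
$$\rho(S)\ge c\,\omega(\mathbf 1_S)\ln n$$
*on the Gaussian graph.*

Let $\mathcal R_m(n)$ be the supremum of $\rho(S)/\omega_m(\mathbf 1_S)$ over all classes on weighted graphs with at most $n$ nodes. Let $\mathcal R_m^{G}(n)$ be the same supremum over Gaussian graphs in the plane.

**Corollary 1.** *Let $n\ge3$, $1\le m\le\infty$ and $\mu=\min(m,\ln n)$. For an absolute constant $c'>0$,*
$$c'\mu\,n^{1/\mu}\le\mathcal R^G_m(n)\le\mathcal R_m(n)\le2\mu\,n^{1/\mu}.$$

**Corollary 2.** *If the recovery condition $\omega(\mathbf 1_S)<\omega_L$ holds, then*
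$$\rho(S)<\omega_L\ln n\qquad\text{and}\qquad |X_L|\ge\#\Big\{i:\frac{D_{ii}}n\le\frac{\rho(S)}{2\ln n}\Big\}.$$

We draw three conclusions.

1. On every data set, a class that satisfies the recovery condition has boundary density within a factor $\ln n$ of the cutoff frequency or below it. A dense boundary therefore requires at least as many labels as there are nodes of much lower density.
2. Gaussian weights, two dimensions and a straight boundary improve the worst case by at most a constant factor.
3. An order $m$ proportional to $\ln n$ is necessary and sufficient for $\omega_m$ to match the worst-case guarantee of $\omega$ up to a constant.

### 3.1. Proof of Theorem 1

Let $\hat f_l$ be the coefficients of $\mathbf 1_S$ in an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_l$.

**Lemma 1 (tail comparison).** *For every $s\ge0$,*
$$\sum_i(\rho_i-s)_+^2\le\sum_{\lambda_l>0}\lambda_l^2e^{-s/\lambda_l}\hat f_l^2. \tag{1}$$

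*Proof.* For $s=0$ this is an equality, so let $s>0$. We use a variant of the Bessel formula for the semigroup generated by an inverse operator (see [12]).

Since $(J_1(x)/x)'=-J_2(x)/x$, we have $\int_0^\infty J_2(x)\,dx/x=\frac12$. Termwise integration of the series for $J_2$ gives, for $\alpha>0$,
$$\int_0^\infty e^{-x^2/4\alpha}J_2(x)\frac{dx}x=\frac12\sum_{r\ge0}\frac{(-1)^r\alpha^{r+1}}{(r+2)!}=\frac12-\frac{1-e^{-\alpha}}{2\alpha}.$$
Take $\alpha=s/(2\lambda)$, and put $\varphi(\lambda)=\lambda e^{-s/(2\lambda)}$ with $\varphi(0)=0$. The spectral theorem yields
$$L-\varphi(L)=s\int_0^\infty\big(I-e^{-x^2L/(2s)}\big)J_2(x)\frac{dx}x. \tag{2}$$

We need three classical facts [15]: $|J_1|\le1$; $J_2\ge0$ on $[0,5]$; and $J_2(x)^2\le(2/\pi)(x^2-4)^{-1/2}$ for $x>2$ (§13.74 there). They give
$$\int_0^\infty|J_2(x)|\frac{dx}x\le\frac12+\frac15+\sqrt{\frac2\pi}\Big(\frac{25}{21}\Big)^{1/4}\frac2{\sqrt5}<\frac32 .$$
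Hence $\int_0^\infty (J_2(x))_+\,dx/x<1$.

The matrix $e^{-tL}$ is stochastic. So the $i$th entry of $(I-e^{-tL})\mathbf 1_S$ lies in $[0,1]$ if $i\in S$, and in $[-1,0]$ otherwise. In these two cases $(L\mathbf 1_S)_i$ equals $\rho_i$ and $-\rho_i$, respectively. In both, (2) gives $\rho_i\le s+|(\varphi(L)\mathbf 1_S)_i|$, and summing squares proves (1). ∎

Write $\omega=\omega(\mathbf 1_S)$. Constants lie in the kernel of $L$, so the right side of (1) is at most $\omega^2e^{-s/\omega}|S||S^c|/n$. Taking $s=t\omega$ proves (b).

The same bound gives $\rho(S)\le s+\frac12\sqrt n\,\omega e^{-s/(2\omega)}$. For $n\ge16$, take $s=\omega\ln(n/16)$. For $3\le n<16$, take $s=0$ and use $\frac12\sqrt n\le\ln n$. For $n=2$ we have $\rho(S)=\omega/2$. This proves (a).

For $m\ge3$, multiply (1) by $s^{m-3}$ and integrate over $s>0$. The result is
$$\sum_i\rho_i^m\le\frac{m!}2\,\mathbf 1_S^TL^m\mathbf 1_S, \tag{3}$$
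which holds with equality for $m=2$. Together with $\rho(S)\le\mathbf 1_S^TL\mathbf 1_S$, this proves (c). ∎

### 3.2. Proof of Theorem 2

The data set is a ladder with $N$ rungs. Rung $j$ joins two clusters whose size is $2^j$ up to polynomial factors. Lemmas 2 and 3 choose weights for which the first rung has boundary density of order at least $N$, while the indicator behaves like a signal of bounded bandwidth, apart from a defect at the last rung. Lemma 4 removes this defect in a way that survives the extra edges of a Gaussian graph.

Throughout, $N=7a$ with $a\ge2$ an integer. The letter $C$ denotes absolute constants that may change from line to line. We write $x\asymp y$ if $y/C\le x\le Cy$.

Put $c_0=(24\sqrt8\,e)^{-3/2}$ and $\varepsilon=(c_0/96)^4$. Call $\tau_0,\dots,\tau_{N-1}$ *admissible* if
$$\varepsilon(j+1)^3/N^2\le\tau_j\le2\varepsilon(j+1)^3/N^2 .$$
For $x=(x_0,\dots,x_N)$, with the convention $x_{-1}=x_0$, define
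$$(Hx)_j=(3x_j-2x_{j+1}-x_{j-1})/\tau_j,\qquad0\le j<N.$$
The equations $Q_0=1$ and $(HQ)_j=-zQ_j$ determine polynomials $Q_0(z),\dots,Q_N(z)$. The polynomial $Q_j$ has degree $j$, satisfies $Q_j(0)=1$, and depends only on $\tau_0,\dots,\tau_{j-1}$.

The next lemma borrows two classical devices: contour integrals as near-extremal functions, as in Newman's work on Müntz polynomials [13], and repeated convolutions of box functions [14, §1.3].

**Lemma 2 (a positive superposition of low frequencies).** *There is a function $F$, depending only on $N$, holomorphic on $\mathbb C\setminus\{0\}$ and real on the real axis, such that $|F|\le C^N$ on $|z|=1/N$ and, for all admissible $\tau$,*
$$u_j:=\frac1{2\pi\mathrm i}\oint_{|z|=1/N}Q_j(z)F(z)\,dz\asymp\min(1,N^4/j^8),\qquad0\le j\le N.$$
*For $j=0$ the minimum is read as $1$.*

*Proof.* **Step 1: the polynomials.** Let $j\ge1$. The zeros of $Q_j(-z)$ are the eigenvalues of the leading $j\times j$ block $H_j$ of $H$. This block is tridiagonal with negative off-diagonal entries, so its eigenvalues are real and simple. They are nonnegative by diagonal dominance. Direct substitution shows that
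$$(H_j^{-1})_{il}=2^l\tau_l\big(2^{-\max(i,l)}-2^{-j}\big),\qquad 0\le i,l<j.$$
Thus $Q_j(z)=\prod_\theta(1+\theta z)$, where $\theta>0$ runs over the eigenvalues of $H_j^{-1}$.

Conjugation by $\operatorname{diag}(\sqrt{2^l\tau_l})$ turns $H_j^{-1}$ into a matrix with entries in $[0,\sqrt{\tau_i\tau_l}\,2^{-|i-l|/2}]$. Its row sums are less than $6\max_{l<j}\tau_l$. Its trace is $t_j=\sum_{l<j}\tau_l(1-2^{l-j})$. Therefore
$$0<\theta\le\frac{12\varepsilon j^3}{N^2},\qquad\frac{\varepsilon j^4}{8N^2}\le t_j\le\frac{2\varepsilon j^4}{N^2}. \tag{4}$$
Put $r_j=t_j^{-1/2}$. Since $|1+\theta z|\le\exp(\theta\operatorname{Re}z+\theta^2|z|^2/2)$, we obtain
$$|Q_j(z)|\le\exp\big(t_j\operatorname{Re}z+96\varepsilon j^3/N^2\big)\qquad\text{for }|z|\le4r_j. \tag{5}$$
Also $3r_j\theta\le36\sqrt{8\varepsilon}<1$, so
$$(1-\Lambda t_j)_+\le Q_j(-\Lambda)\le e^{-\Lambda t_j}\qquad\text{for }0<\Lambda<3r_j. \tag{6}$$

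**Step 2: a multiplier.** Let $\beta$ run over the list consisting of four copies of $\frac14$ and the numbers $\frac13l^{-2/3}N^{-1/3}$ for $1\le l\le N$. The sum $b$ of this list lies in $[1,2]$. Put
$$M(z)=\prod_\beta\int_1^2e^{-s\beta/z}\,ds,\qquad \ell(z)=\frac{\max(-\operatorname{Re}z,-2\operatorname{Re}z)}{|z|^2}.$$
Bounding each integral both directly and after evaluating it gives
$$|M(z)|\le e^{b\ell(z)}\prod_\beta\min(1,2|z|/\beta). \tag{7}$$
Moreover $M(\infty)=1$, and $M(-\Lambda)\ge e^{1/\Lambda}$ for $\Lambda>0$.

Fix $j\ge1$ and $\Lambda>0$. Let $R=4r_j$ if $\Lambda<3r_j$, and $R=2r_j$ otherwise. Let $\Gamma$ be the positively oriented contour made of the right half of $|z|=r_j$, the left half of $|z|=R$, and two segments of the imaginary axis. It has length at most $Cr_j$ and stays at distance at least $r_j$ from $-\Lambda$. It encloses $-\Lambda$ exactly when $\Lambda<3r_j$.

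We claim that
$$|Q_jM|\le C\gamma_j\quad\text{on }\Gamma,\qquad\text{where }\gamma_j=\min(1,t_j^{-2}). \tag{8}$$
First, $1\le b\le2$ implies $t_j\operatorname{Re}z+b\ell(z)\le0$ on each piece of $\Gamma$. Next, the first four factors of the product in (7) contribute at most $C\gamma_j$. By (4), the factor with index $l$ is at most $1/e$ whenever
$$l\le c_0\varepsilon^{3/4}j^3/N^2=96\varepsilon j^3/N^2 .$$
This threshold is at most $N$, so these factors cancel the last term in (5) up to a factor $e$. This proves (8).

**Step 3: superposition.** The function
$$F_\Lambda(z)=\frac{1-M(z)/M(-\Lambda)}{z+\Lambda}$$
is holomorphic on $\mathbb C\setminus\{0\}$. Moving the contour to $\Gamma$ and using (8), we find
$$\frac1{2\pi\mathrm i}\oint Q_jF_\Lambda\,dz=Q_j(-\Lambda)\,\mathbb 1\{\Lambda<3r_j\}+O\big(e^{-1/\Lambda}\gamma_j\big). \tag{9}$$
For $j=0$ the left side equals $1-1/M(-\Lambda)$. So (6) and (9) also hold for $j=0$, with $t_0=0$, $r_0=\infty$ and $\gamma_0=1$.

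The numerator of $F_\Lambda$ is at most $1+e^{4/|z|}$ in modulus. Where $|z+\Lambda|<|z|/4$, apply the maximum principle on the disc of radius $|z|/4$ about $-\Lambda$. In all cases we get $|F_\Lambda(z)|\le4(1+e^{8/|z|})/|z|$. Hence, for $\Lambda_0\le\frac12$,
$$F=\int_0^{\Lambda_0}\Lambda F_\Lambda\,d\Lambda$$
is holomorphic on $\mathbb C\setminus\{0\}$ and satisfies the required bound.

Now integrate (9) against $\Lambda\,d\Lambda$. By (6), the main term contributes at most $\gamma_j$. It is nonnegative, and it is at least $\frac12$ for $\Lambda\le\Lambda_0\min(1,1/t_j)$. So it contributes at least $\Lambda_0^2\gamma_j/4$. The error term contributes at most $C\Lambda_0^2e^{-1/\Lambda_0}\gamma_j$. A small absolute constant $\Lambda_0$ therefore gives $u_j\asymp\gamma_j$, and (4) finishes the proof. ∎

Positivity allows a Doob transform, which turns a low-frequency vector into the constant vector.

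**Lemma 3 (weights of the ladder).** *There are positive integers $n_j\le C^N$ and positive numbers $k_j,V_j$, for $0\le j<N$, such that the map*
$$(\mathcal Ay)_j=V_jy_j+\frac{k_j}{n_j}(y_j-y_{j+1})+\frac{k_{j-1}}{n_j}(y_j-y_{j-1}),\qquad 0\le j<N,$$
*with $k_{-1}=0$, has the following properties.*

* *(i) $V_0\ge N/C$, and $V_j\ge1/(CN^3)$ for all $j$.*
* *(ii) For $j\ge a$, we have $V_j\le C$ and $k_j/n_j\asymp k_{j-1}/n_j\asymp1$.*
* *(iii) There are vectors $y^{0}=\mathbf 1,y^{1},y^2,\ldots$ in $\mathbb R^{N+1}$ such that $\|y^q\|_\infty\le C^N$ and $(\mathcal Ay^q)_j=y^{q+1}_j$ for all $q\ge0$ and $j<N$.*

*Proof.* Splitting the sum at $j=\sqrt N$, Lemma 2 gives $\sum_{j<N}\tau_ju_j\le C_0$ for all admissible $\tau$, where $C_0$ is absolute. Define
$$h_j=1+C_0-\sum_{l<j}\tau_l(1-2^{l-j})u_l,\qquad0\le j\le N.$$
Then $1\le h_j\le1+C_0$. Since $h_j-h_{j+1}=\sum_{l\le j}2^{l-j-1}\tau_lu_l$, we have $(Hh)_j=u_j$ for $j<N$.

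With $T=N^2/\varepsilon$, put
$$n_j=T2^j\tau_jh_j^2,\qquad k_j=NT2^{j+1}h_jh_{j+1},\qquad V_j=Nu_j/h_j .$$
The number $h_j$ depends only on $\tau_0,\dots,\tau_{j-1}$. As $\tau_j$ runs over its admissible range, $n_j$ covers an interval of length at least $1$. We may therefore choose $\tau_0,\tau_1,\dots$ successively so that every $n_j$ is an integer. These integers satisfy $n_j\le CN^32^N$.

Property (i) follows from Lemma 2. For (ii), note that $\tau_j\asymp N$ and $u_j\asymp N^{-4}$ when $j\ge a$, and that
$$\frac{k_j}{n_j}=\frac{2Nh_{j+1}}{\tau_jh_j},\qquad\frac{k_{j-1}}{n_j}=\frac{Nh_{j-1}}{\tau_jh_j}.$$

The definitions also give $(\mathcal Ay)_j=N\,(H(hy))_j/h_j$ for all $j<N$, where $hy$ is the entrywise product. Hence the vectors
$$y_j^{q+1}=\frac N{2\pi\mathrm i\,h_j}\oint_{|z|=1/N}(-Nz)^qQ_j(z)F(z)\,dz,\qquad q\ge0,$$
satisfy the recursion in (iii). On the contour we have $|Nz|=1$, $|Q_j|\le e^{t_j/N}\le e^{2N}$ and $|F|\le C^N$. This gives the bound in (iii), uniformly in $q$. ∎

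Let $A$ be the $N\times N$ matrix obtained from $\mathcal A$ by deleting the term containing $k_{N-1}$. It is self-adjoint for the inner product $\sum_jn_jy_jy'_j$. Self-adjointness and matrix norms below refer to this inner product. Let $\mathcal D$ be the set of real diagonal matrices $\Delta=\operatorname{diag}(\Delta_j)$ with $\|\Delta\|\le4^{-N}$.

**Lemma 4 (exact bandlimiting).** *There are an absolute constant $B$ and a number $\delta=\delta(N)>0$ with the following property. Let $E$ be a continuous map from $\mathcal D$ to real self-adjoint matrices of norm at most $\delta$. Then, for some $\Delta\in\mathcal D$, the vector $\mathbf 1$ is a combination of eigenvectors of $A+\Delta+E(\Delta)$ with eigenvalues at most $B+2$.*

*Proof.* We use only matrices $\Delta$ supported on $2a<j\le6a$, with $\|\Delta\|\le1$. All functions of $\zeta$ below are holomorphic on a disc $|\zeta|\le\kappa$, where $\kappa\le\frac12$ is a sufficiently small absolute constant. The constants $C$ and $\kappa$ do not depend on $B$, which is chosen last.

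**Step 1: a formula for the high-frequency coefficients.** Put $x_j(\zeta)=\sum_{q\ge0}y_j^q\zeta^{q+1}$. By (iii), the vector $x=(x_0,\dots,x_{N-1})$ satisfies
$$(\zeta^{-1}-A)x=\mathbf 1+\xi\,\mathbf e_{N-1},\qquad\xi=\frac{k_{N-1}}{n_{N-1}}(x_{N-1}-x_N). \tag{10}$$
Here $\mathbf e_{N-1}$ is the last coordinate vector, $\xi(0)=0$ and $|\xi|\le C^N$.

For $2a<j\le6a$ we have the better bound $|y_j^q|\le C^q$. If $q\le a$, the entry $y_j^q$ is computed from $\mathbf 1$ using only rows $a,\dots,N-1$ of $\mathcal A$, and these are bounded by (ii). If $q>a$, the bound follows from (iii), since $N<7q$. Consequently
$$|x_j/\zeta|\asymp1\qquad(2a<j\le6a). \tag{11}$$

Let $A'$ be the block of $A$ on the indices $j>2a$, and regard $\Delta$ also as a matrix on these indices. For such $j$, define
$$\psi_j^\Delta(\zeta)=\zeta A_{2a,2a+1}\big[(I-\zeta(A'+\Delta))^{-1}\big]_{2a+1,\,j}.$$
By (ii) and the Neumann series, $\psi_j^\Delta$ vanishes at $0$ to order at least $j-2a$, and
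$$|\psi_j^\Delta|\le C,\qquad|\psi_j^\Delta-\psi_j^0|\le C\|\Delta\|. \tag{12}$$

Let $\phi$ be a left eigenvector of $A+\Delta$ with eigenvalue $1/\zeta\ge1/\kappa$. The eigenvector equations in the columns $j>2a$ say that $\phi_j=\phi_{2a}\psi_j^\Delta(\zeta)$. If $\phi_{2a}$ were zero, the three-term recurrence would force $\phi=0$. So we may normalize by $\phi_{2a}=1$. Multiplying (10) by $\phi^T$ gives
$$\zeta^{-2}\phi^T\mathbf 1=G_\Delta(\zeta),\qquad G_\Delta:=\zeta^{-2}\Big(\sum_j\Delta_jx_j\psi_j^\Delta-\xi\,\psi_{N-1}^\Delta\Big). \tag{13}$$

**Step 2: prescribing $G_\Delta$.** The same column equations give $\psi_j^0=\nu_{2a+1}\cdots\nu_j$, where
$$\nu_j=\frac{\zeta A_{j-1,j}}{1-\zeta A_{jj}-\zeta A_{j+1,j}\nu_{j+1}},$$
and the last term of the denominator is absent for $j=N-1$. Backward induction and (ii) show that $|\nu_j|\le1$ and $|\nu_j/\zeta|\asymp1$.

For $2a<j\le6a$, put $\chi_j=\zeta^{-2}x_j\psi_j^0$. By (11),
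$$|\chi_{2a+1}|\asymp1,\qquad|\chi_{j+1}/(\zeta\chi_j)|\asymp1\quad(2a<j<6a).$$

Let $v$ be a real polynomial, and let $\|v\|$ be the sum of the absolute values of its coefficients. Define successively
$$f_{2a+1}=v/\chi_{2a+1},\qquad\Delta_j=f_j(0),\qquad f_{j+1}=(f_j-\Delta_j)\chi_j/\chi_{j+1},$$
stopping at $\Delta_{6a}$. By the maximum principle, each step multiplies the supremum of $|f_j|$ by at most $C$. We obtain a real diagonal matrix $\Delta(v)$, linear in $v$, with $\|\Delta(v)\|\le C_1^N\|v\|$ for an absolute constant $C_1\ge1$. Telescoping gives
$$v=\sum_j\Delta_j\chi_j+(f_{6a}-\Delta_{6a})\chi_{6a}.$$

Suppose that $\|v\|\le C_1^{-N}$ and write $\Delta=\Delta(v)$. Then $G_{\Delta}=v+g_1+g_2$, where
$$g_1=-(f_{6a}-\Delta_{6a})\chi_{6a}-\zeta^{-2}\xi\psi^\Delta_{N-1},\qquad g_2=\zeta^{-2}\sum_j\Delta_jx_j(\psi_j^\Delta-\psi_j^0).$$
The two terms of $g_1$ are bounded by $C^N$. They vanish at $0$ to orders at least $4a$ and $5a-2\ge4a$. The Schwarz lemma and (12) give
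$$|g_1(\zeta)|\le C^N|\zeta|^{4a},\qquad|g_2(\zeta)|\le C^N\|v\|^2. \tag{14}$$

**Step 3: a fixed point.** Let $B$ be larger than the spectral radius of $A'$, which is at most $C$, and large enough that $R_0:=2/(B-1)\le\kappa$. Let $K$ be the number of eigenvalues of $A$ above $B$. Interlacing gives $K\le2a+1$. If $K=0$, take $\Delta=0$ and $\delta=1$. Assume from now on that $K\ge1$, and restrict $v$ to degree less than $K$.

The matrix $A+\Delta(v)$ is tridiagonal with negative off-diagonal entries, so its eigenvalues are simple. Its $K$ largest eigenvalues $1/\zeta_1,\dots,1/\zeta_K$ exceed $B-1$, so $0<\zeta_l\le R_0/2$. Let $\phi^1,\dots,\phi^K$ be the corresponding normalized left eigenvectors. Define $\Phi(v)$ to be the polynomial of degree less than $K$ that takes the value $\zeta_l^{-2}(\phi^l)^T\mathbf 1$ at each $\zeta_l$. By (13), $\Phi(v)-v$ is the interpolating polynomial of $g_1+g_2$ at these nodes.

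For $R_0\le R\le\kappa$, Cauchy's formula bounds every divided difference of a function $g$ at these nodes by $(2/R)^K\max_{|\zeta|=R}|g|$. By Newton's formula, the interpolating polynomial of $g$ has norm at most
$$K(4/R)^K\max_{|\zeta|=R}|g|.$$
Apply this to $g_1$ with $R=R_0$, and to $g_2$ with $R=\kappa$. Since $4a-K\ge a$, (14) gives
$$\|\Phi(v)-v\|\le C_2^N\big(R_0^{\,a}+\|v\|^2\big),$$
where $C_2\ge C_1$ is absolute and independent of $B$.

Put $\eta=(4C_2)^{-N}$, and now fix $B$ so large that also $R_0\le(4C_2)^{-14}$. Then $R_0^{\,a}\le\eta^2$. On the ball $\|v\|\le\eta$ we therefore have
$$\Delta(v)\in\mathcal D,\qquad\|\Phi(v)-v\|\le\eta/2.$$

For a small self-adjoint matrix $E_0$, define $\Phi(v,E_0)$ in the same way from $A+\Delta(v)+E_0$. At $E_0=0$ the eigenvalues are simple and the normalizing coordinates are nonzero. So this map is continuous in a neighborhood of the compact set $\{\|v\|\le\eta,\ E_0=0\}$. Hence there is $\delta\in(0,1]$ such that $\|\Phi(v,E_0)-v\|\le\eta$ whenever $\|v\|\le\eta$ and $\|E_0\|\le\delta$.

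By Brouwer's theorem, the map $v\mapsto v-\Phi\big(v,E(\Delta(v))\big)$ has a fixed point in the ball. At that point $\Phi$ vanishes, so $\mathbf 1$ has no component along the top $K$ eigenvectors. By Weyl's inequality, all other eigenvalues are at most $B+2$. ∎

**Placing the points.** By dilation we may take $\sigma=1$. Let $N$ be large enough that $4^{-N}\le\frac12\min_jV_j$, which is possible by (i). For a large parameter $Z$, we work with the weights
$$\tilde w(P,P')=\exp\big((Z^2-\|P-P'\|^2)/2\big)$$
and the Laplacian $\tilde D-\tilde W$. This is a constant multiple of the Gaussian Laplacian.

Given $\Delta\in\mathcal D$, put $n_j$ data points at each of two sites $P_j^\pm=(\alpha_j,\pm\alpha'_j)$, where $0=\alpha_0<\dots<\alpha_{N-1}$ and $\alpha'_j>0$. Choose the sites so that
$$2n_j\,\tilde w(P_j^+,P_j^-)=V_j+\Delta_j,\qquad n_jn_{j+1}\,\tilde w(P_j^+,P_{j+1}^+)=k_j, \tag{15}$$
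for $j<N$ and $j<N-1$ respectively.

With $N$ fixed and $Z\to\infty$, these equations prescribe squared distances $Z^2+O(1)$, uniformly in $\Delta$. They have a solution that is continuous in $\Delta$, with
$$\alpha'_j=Z/2+O(1/Z),\qquad\alpha_{j+1}-\alpha_j=Z+O(1/Z).$$
Every pair of distinct sites that is not a rung or a side edge of this ladder has squared distance at least $2Z^2-O(1)$. Its weight $\tilde w$ therefore tends to zero, uniformly in $\Delta$.

The signals that equal $\pm y_j$ at $P_j^\pm$ form an invariant subspace of the Laplacian, on which it acts by
$$y\mapsto\Big(\sum_ln_l\big[\tilde w(P_j^+,P_l^+)(y_j-y_l)+\tilde w(P_j^+,P_l^-)(y_j+y_l)\big]\Big)_j .$$
By (15), this operator is $A+\Delta+E(\Delta)$, where $E$ is continuous and self-adjoint, and has norm at most $\delta$ once $Z$ is large. Choose $\Delta$ by Lemma 4.

The indicator of the upper half is the constant $\frac12$ plus the signal with $y=\frac12\mathbf 1$. In the present scaling, it follows that
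$$\omega(\mathbf 1_S)\le B+2,\qquad\rho(S)\ge\frac{V_0+\Delta_0}2\ge\frac NC .$$

The number of points is $2\sum_jn_j\le C_3^N$ for an absolute constant $C_3>1$. For large $n$, take the largest $N=7a$ with $C_3^N\le n$. For the remaining bounded values of $n$, two points suffice, since their ratio is $\frac12$. ∎

### 3.3. Proofs of the corollaries

*Proof of Corollary 1.* If $m\le\ln n$, the upper bound follows from Theorem 1(c) and $m!\le m^m$. If $m>\ln n$, apply that bound at order $\lceil\ln n\rceil$ and use the monotonicity of $\omega_m$. The ratio is then at most $e\lceil\ln n\rceil\le2e\ln n$.

For $m>\ln n$, the lower bound follows from Theorem 2, because $\omega_m\le\omega$.

For $m\le\ln n$, work with $D-W$ and apply Theorem 2 with $\lfloor e^m\rfloor$ in place of $n$. We get a class of some bandwidth $\omega_*$, with
$$\rho(S)\ge cm\omega_*/2,\qquad\mathbf 1_S^T(D-W)^m\mathbf 1_S\le e^m\omega_*^m .$$
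Add points to $S$ until there are $n$ points in total, and move the new points off to infinity. Both displayed quantities tend to their original values, while now $|S|\ge n/2$. So $\mathcal R_m^G(n)\ge\frac c{2e}\,m\,(n/2)^{1/m}$. ∎

*Proof of Corollary 2.* The first claim is Theorem 1(a). For the second, let $U$ be the set of nodes being counted. Every $f$ supported on $U$ satisfies
$$f^TLf\le\frac2n\sum_iD_{ii}f_i^2\le\frac{\rho(S)}{\ln n}\|f\|^2 .$$
By the min–max principle, at least $|U|$ eigenvalues lie below $\omega_L$. Restriction to $X_L$ is injective on the span of their eigenvectors, so $|X_L|\ge|U|$. ∎

## 4. Examples

The constant $c$ produced by our proof is too small for the construction to be visible in a simulation. We give some exact examples instead.

**Density must be measured at the data points.** Take two points at distance $r\sigma$, one in each class. Then $\omega=w_{12}$ and $\rho=w_{12}/2$, while the kernel density estimate at the midpoint is $e^{3r^2/8}w_{12}$. So for arbitrary data, the bandwidth cannot control the estimate on the separating line itself.

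**There is no reverse inequality.** Take a path on three nodes with $w_{12}=\epsilon$, $w_{23}=1$ and $S=\{1\}$. No eigenvector of a path vanishes at an endpoint. Hence $\omega(\mathbf 1_S)$ is the largest eigenvalue, which is at least $2/3$, while $\rho(S)=\epsilon/3$.

**The orders used in [1].** The experiments there use up to $2500$ points and orders $m\ge10$. For every data set of that size and every class, Theorem 1 gives $\rho\le7.9\,\omega$ and $\rho\le10\,\omega_m$. For the asymptotic choice $m\approx(\ln n)^y$ of [1], with $\frac12<y<1$, Corollary 1 shows that the worst-case ratio exceeds every power of $\ln n$.

**Repeated points.** The data set in Theorem 2 has repeated points. For each finite $m$, continuity allows them to be separated within the plane, so Corollary 1 is unchanged for distinct points.

For the exact bandwidth, spread each cluster over a circle of radius $\sigma$ in its own pair of additional coordinates. This multiplies all weights between clusters by a common factor, and weights inside a cluster play no role. The ratio in Theorem 2 is thus attained by distinct points in dimension $O(\ln n)$.

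## 5. Summary

We determined how much of the low density interpretation of BIG holds without a statistical model. On every graph, the boundary density of a class is at most $\ln n$ times its bandwidth, and the number of nodes exceeding a given multiple of the bandwidth decays exponentially in that multiple. Gaussian graphs in the plane show that the logarithm is necessary, and they also attain the worst-case order for every finite-order estimate. We do not know the best constant in front of $\ln n$, or whether the logarithm is necessary for Gaussian graphs on the line.
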